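# Sums of squares with sublevel sets of maximal volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in every dimension and every even degree, ellipsoids have the largest volume among sublevel sets of sums of squares whose Gram matrix has a given determinant. Dually, among sets of given volume, centered ellipsoids minimize the determinant of the matrix of moments of any fixed even degree. A sharp entropy inequality follows. For binary forms of any degree, and for quartics in any number of variables, we also show that only powers of quadratic forms have Lasserre's Gaussian-like property. In these cases this answers a question of Kozhasov and Lasserre.

## Introduction

Let $\mathrm B_n$ be the unit ball of $\mathbb R^n$. The ellipsoid $\{x^tGx\le1\}$ has volume $\mathrm{vol}(\mathrm B_n)(\det G)^{-1/2}$. This formula turns the Löwner–John problem into the maximization of a determinant. It also yields Blaschke's inequality for the determinant of the inertia matrix (see [15]) and the maximum entropy property of Gaussian measures.

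For a form $f$ of degree $d>2$, the volume of $\{f\le1\}$ is hard to compute, which is a main obstacle in Lasserre's higher-degree Löwner–John problem [12]. When $f$ is a sum of squares, one would like to control the volume by a Gram matrix $G$. Kozhasov and Lasserre [9] found the sharp *lower* bound in terms of any orthogonally invariant norm of $G$.

To certify that an enclosing set is small, one needs an *upper* bound. Following Magnani, Lall and Boyd [14], Ahmadi, Hall, Makadia and Sindhwani [1, Sec. III] proposed maximizing $\log\det G$ as a heuristic for minimizing the volume. Lasserre [11] considered the scale-invariant product of the volume and a power of $\det G$. He showed that its critical points are those $G$ that are inverse to the moment matrix of the associated density, just as for a Gaussian. Kozhasov and Lasserre proved that powers of quadratic forms give such critical points, and asked whether there are others [10, Thm. 1.5, Rem. 1.6]. These works do not decide whether the critical points are extrema. (The recent paper [13] concerns a different fixed point identity, which holds for every positive form.)

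The closest results we know are complex-analytic: the variational characterization of balanced metrics [3] and Berman's inequalities for Toeplitz determinants [2]. They use Berndtsson's convexity theorem [4], which does not apply to integrals over real points.

### Contribution

We prove the following.

- The volume of $\{f\le 1\}$ satisfies a sharp upper bound in terms of $\det G$, for all $n$ and all even $d$. Powers of quadratic forms give the only global maximizers of Lasserre's functional.
- Blaschke's inequality and the Gaussian entropy bound extend to moment matrices of every even degree, with their equality cases.
- If $n=2$ or $d=4$, Lasserre's functional has no other critical points. We leave the existence of non-maximizing critical points open when $n\ge3$ and $d\ge6$.

The argument of [9] rests on convexity and uniqueness of the optimizer. Here we maximize a convex function, and the optimizers form a noncompact family. We use instead an induction on $n$ that combines orthogonal polynomials with monotone transport.

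## 1. Main results

Let $n\ge2$ and $d=2k\ge2$. Write $\mathcal F_{k,n}$ for the space of real $n$-ary forms of degree $k$, and $N=\binom{k+n-1}{n-1}$ for its dimension. Let $\sigma$ denote the uniform probability measure on a unit sphere. Fix a column vector $s(x)$ whose entries are an $L^2(\mathbb S^{n-1},\sigma)$-orthonormal basis of $\mathcal F_{k,n}$. By rotation invariance,
$$|s(x)|^2=N|x|^d. \tag{1}$$
For a positive definite $N\times N$ matrix $G$, put
$$f_G(x)=\tfrac1N\,s(x)^tG\,s(x),\qquad v(f_G)=\mathrm{vol}\{f_G\le1\}.$$
We call $G$ a *Gram matrix* of $f_G$. Using another basis, such as monomials, only multiplies $\det G$ by a constant.

For $A\in GL_n(\mathbb R)$, define $R_A$ by $s(Ax)=R_As(x)$. We call the matrices $G_A=R_A^tR_A$ *ellipsoidal*, since $f_{G_A}(x)=|Ax|^d$.

**Theorem 1.1.** *For every positive definite $G$,*
$$v(f_G)\le\mathrm{vol}(\mathrm B_n)\,(\det G)^{-n/(dN)}. \tag{2}$$
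*Equality holds if and only if $G$ is ellipsoidal.*

**Remark 1.2.** We have $\int f_G\,d\sigma=\operatorname{tr}G/N$. Together with the $L^1$ case of [9], Theorem 1.1 therefore gives
$$(\det G)^{1/N}\le\left(\frac{\mathrm{vol}(\mathrm B_n)}{v(f_G)}\right)^{d/n}\le\frac{\operatorname{tr}G}{N}.$$
For forms, maximizing $\log\det G$ thus amounts to minimizing a sharp upper bound on the volume.

We derive Theorem 1.1 from an inequality for the matrices
$$M(w)=M_{k,n}(w)=\int_{\mathbb S^{n-1}}s\,s^t\,w\,d\sigma .$$

**Theorem 1.3.** *For every positive, continuous, even function $w$ on $\mathbb S^{n-1}$,*
$$(\det M(w))^{1/N}\ge\left(\int w^{\frac n{n+d}}\,d\sigma\right)^{\frac{n+d}n}. \tag{3}$$
*Equality holds if and only if $w=Q^{-(n+d)/2}$ for a positive definite quadratic form $Q$.*

The proof bounds $\det M(w)$ below by a product of determinants in dimension $n-1$. After induction, what remains is an inequality between Hankel determinants on each meridian. Details are in Sections 2 and 3.

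### 1.1. Toeplitz determinants

For $n=2$ we have $N=k+1$. Writing (3) in the basis $e^{i(2j-k)\vartheta}$, $0\le j\le k$, with $w(\vartheta)=W(2\vartheta)$, gives the following.

**Corollary 1.4.** *For every positive continuous function $W$ on the circle,*
$$\det\big(\widehat W(j-l)\big)_{j,l=1}^N\ge\left(\int W^{1/N}d\sigma\right)^{N^2}.$$

By Jensen's inequality, this strengthens Szegő's lower bound $\exp(N\int\log W\,d\sigma)$.

### 1.2. Moments of sets

**Corollary 1.5.** *Let $\Omega\subset\mathbb R^n$ be measurable, with $0<\mathrm{vol}(\Omega)<\infty$ and $\int_\Omega|x|^ddx<\infty$. Then*
$$\left(\det\int_\Omega s\,s^t\,dx\right)^{1/N}\ge\frac n{n+d}\,\frac{\mathrm{vol}(\Omega)^{1+d/n}}{\mathrm{vol}(\mathrm B_n)^{d/n}}.$$
*Equality holds if and only if $\Omega$ is, up to a null set, an ellipsoid centered at the origin.*

The case $d=2$ is Blaschke's inequality.

### 1.3. Probabilistic interpretation of results

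Let $\mathrm{Ent}(X)=-\int\varrho\log\varrho\,dx$ be the entropy of a random vector $X$ with density $\varrho$.

**Corollary 1.6.** *Suppose that $\mathbb E|X|^d<\infty$, and let $\Lambda=(\det\mathbb E[s(X)s(X)^t])^{1/N}$. Then*
$$\mathrm{Ent}(X)\le\frac nd\log\frac{e\,d\,\Lambda}n+\log\big(\Gamma(1+n/d)\,\mathrm{vol}(\mathrm B_n)\big).$$
*Equality holds if and only if $\varrho$ is proportional to $\exp(-Q^{d/2})$ for a positive definite quadratic form $Q$.*

Call a positive definite $G$ *Gaussian-like* if $G^{-1}$ is proportional to $\int_{\mathbb R^n}s\,s^te^{-f_G}dx$. This is the property studied in [10, 11]. It characterizes the critical points of $v(f_G)(\det G)^{n/(dN)}$.

**Theorem 1.7.** *Let $n=2$ or $d=4$. Then $G$ is Gaussian-like if and only if it is ellipsoidal.*

For $n=2$, the transport argument can be started at any critical point. For $d=4$, we average a planar inequality over all two-dimensional subspaces.

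## 2. Preliminaries and auxiliary results

Throughout, $p=1+d/n$. We put $\varphi_*(t)=(1+t^2)^{-n/2}$ and $Z=\int_{\mathbb R}\varphi_*\,dt$.

Polar coordinates give $v(f)=\mathrm{vol}(\mathrm B_n)\int f^{-n/d}d\sigma$ for a positive form $f$ of degree $d$. If $F$ is continuous on $\mathbb R^n\setminus\{0\}$ and positively homogeneous of degree $-n$, then
$$\int F(Ax)\,d\sigma=\frac1{|\det A|}\int F\,d\sigma,\qquad
\int_{\mathbb S^{n-1}}F\,d\sigma=\frac1Z\int_{\mathbb S^{n-2}}\int_{\mathbb R}F(\omega,t)\,dt\,d\sigma(\omega). \tag{4}$$
For $F>0$, the first formula describes how the volume of $\{F\ge1\}$ transforms, and it extends by linearity. The second is the substitution $t=\cot\vartheta$ for the polar angle $\vartheta$.

Since $|\det R_A|=|\det A|^{kN/n}$, the quantity $v(f_G)(\det G)^{n/(dN)}$ is invariant under $G\mapsto R_A^tGR_A$.

We also use the Jordan–von Neumann argument [8]: a continuous function on $\mathbb R^n$ that restricts to a quadratic form on every two-dimensional subspace satisfies the parallelogram law, and hence is a quadratic form.

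### 2.1. An inequality for Hankel determinants

Call a continuous function $\varphi$ on $\mathbb R$ *admissible* if $\varphi/\varphi_*$ lies between two positive constants. The weight $\varphi^p$ then has finite moments up to order $2k$. For $0\le j\le k$, let
$$h_j(\varphi)=\min\left\{\int P^2\varphi^p\,dt:\ P\text{ monic of degree }j\right\}.$$
The minimum is attained at the monic orthogonal polynomial $P_j^\varphi$.

We recall two classical facts [6]. With $\Delta=\prod_{0\le i<l\le m}(t_l-t_i)$ and $m\le k$, Heine's formula reads
$$D_m(\varphi):=\prod_{j=0}^mh_j(\varphi)=\frac1{(m+1)!}\int_{\mathbb R^{m+1}}\Delta^2\prod_{i=0}^m\varphi(t_i)^p\,dt. \tag{5}$$
Under the probability measure proportional to this integrand,
$$\mathbb E\sum_{i=0}^m\chi(t_i)=\int\chi\rho_m\,dt,\qquad\rho_m=\varphi^p\sum_{j=0}^m\frac{(P_j^\varphi)^2}{h_j(\varphi)}, \tag{6}$$
for every bounded measurable $\chi$.

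**Lemma 2.1.** *Let $a_0\ge\dots\ge a_k>0$. Let $g$ be a positive polynomial of degree $d$ on $\mathbb R$, and put $\varphi_0=g^{-n/d}$. Assume that*
$$\sum_{j=0}^ka_j\frac{(P_j^{\varphi_0})^2}{h_j(\varphi_0)}\quad\text{is a constant multiple of }g. \tag{7}$$
*Then every admissible $\varphi$ satisfies*
$$\sum_{j=0}^ka_j\log\frac{h_j(\varphi)}{h_j(\varphi_0)}\ge p\Big(\sum_{j=0}^ka_j\Big)\log\frac{\int\varphi}{\int\varphi_0}. \tag{8}$$
*Equality implies that $\varphi(t)=c\,\varphi_0(\alpha t+\beta)$ with $c,\alpha>0$ and $\beta\in\mathbb R$.*

The proof applies Jensen's inequality to difference quotients of a monotone map. We borrow this device from transport proofs of the one-dimensional logarithmic Hardy–Littlewood–Sobolev inequality, see [5].

*Proof.* Since $h_j(c\varphi)=c^ph_j(\varphi)$, we may assume that $\int\varphi=\int\varphi_0$. Let $T$ be the increasing $C^1$ bijection of $\mathbb R$ with $\varphi(T)T'=\varphi_0$. Comparing tail integrals shows that $1+T(t)^2$ is comparable to $1+t^2$, so $\log T'$ is bounded. Let $U$ be a primitive of $\log T'$. It grows at most linearly. By concavity of the logarithm,
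$$\log\frac{T(t)-T(t')}{t-t'}\ge\frac{U(t)-U(t')}{t-t'}. \tag{9}$$
Equality holds for almost all pairs $(t,t')$ only if $T'$ is constant.

Let $\mathbb E_m$ and $\rho_m$ be as in (6), for $\varphi_0$. Substituting $T(t_i)$ for $t_i$ in (5) gives
$$\frac{D_m(\varphi)}{D_m(\varphi_0)}=\mathbb E_m\Big[\prod_{i\ne l}\frac{T(t_i)-T(t_l)}{t_i-t_l}\prod_iT'(t_i)^{1-p}\Big].$$
By Jensen's inequality and (9),
$$\log\frac{D_m(\varphi)}{D_m(\varphi_0)}\ge\mathbb E_m\Big[\sum_{i\ne l}\frac{U(t_i)-U(t_l)}{t_i-t_l}+(1-p)\sum_iU'(t_i)\Big].$$

Next, the integral of $\sum_i\partial_{t_i}\big(U(t_i)\Delta^2\prod_l\varphi_0(t_l)^p\big)$ vanishes, because the boundary terms are $O(|t_i|^{1+2m-d-n})$ and $n\ge2$. This says that
$$\mathbb E_m\Big[\sum_{i\ne l}\frac{U(t_i)-U(t_l)}{t_i-t_l}+\sum_iU'(t_i)+p\sum_i\frac{U\varphi_0'}{\varphi_0}(t_i)\Big]=0,$$
where every term in the brackets is bounded. The last two displays and (6) yield
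$$\log\frac{D_m(\varphi)}{D_m(\varphi_0)}\ge-p\int(U\varphi_0)'\,\frac{\rho_m}{\varphi_0}\,dt. \tag{10}$$

Multiply (10) by $a_m-a_{m+1}\ge0$, where $a_{k+1}=0$, and sum over $m$. The left side becomes the left side of (8). By (7) and $g\varphi_0^p=\varphi_0$, the function $\sum_m(a_m-a_{m+1})\rho_m/\varphi_0$ is constant. The right side is therefore a multiple of $\int(U\varphi_0)'dt=0$. This proves (8).

Since $a_k>0$, equality in (8) forces equality in (10) for $m=k\ge1$. Then (9) is an equality almost everywhere, so $T$ is affine. ∎

### 2.2. Separation of variables

From now on,
$$a_j=\dim\mathcal F_{k-j,n-1},\qquad p_j=1+\frac{2(k-j)}{n-1}.$$
The $a_j$ are positive and nonincreasing. The $N$ monomials of degree $k$ have average degree $k(n-1)/n$ in the first $n-1$ variables. Hence
$$\sum_ja_j=N,\qquad\sum_ja_jp_j=Np. \tag{11}$$

**Lemma 2.2.** *(i) Condition (7) holds for $g=(1+t^2)^k$, that is, for $\varphi_0=\varphi_*$.*

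*(ii) Let $w$ be as in Theorem 1.3, extended homogeneously with degree $-(n+d)$. For $\omega\in\mathbb S^{n-2}$, put*
$$\varphi_\omega(t)=w(\omega,t)^{1/p},\qquad u_j(\omega)=\frac{h_j(\varphi_\omega)}{h_j(\varphi_*)}.$$
*Then each $u_j$ is positive, continuous and even, and*
$$\det M_{k,n}(w)\ge\prod_{j=0}^k\det M_{k-j,n-1}(u_j).$$

*Proof.* We use the standard product construction of orthogonal polynomials, cf. [7]. Write $P_j=P_j^{\varphi_*}$, and let $q_{j,1},\dots,q_{j,a_j}$ be an orthonormal basis of $\mathcal F_{k-j,n-1}$. Since $P_j$ has the parity of $j$, the functions
$$s_{j,i}(y,t)=\big(Z/h_j(\varphi_*)\big)^{1/2}\,|y|^jP_j(t/|y|)\,q_{j,i}(y),\qquad y\in\mathbb R^{n-1},$$
are forms of degree $k$. By (4) and (11), they are an orthonormal basis of $\mathcal F_{k,n}$. Applying (1) in dimensions $n$ and $n-1$ gives
$$Z\sum_ja_j\frac{P_j(t)^2}{h_j(\varphi_*)}=N(1+t^2)^k,$$
which proves (i).

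The functions $\varphi_\omega$ are admissible, uniformly in $\omega$, and $\varphi_{-\omega}(t)=\varphi_\omega(-t)$. With (5) and dominated convergence, this gives the stated properties of $u_j$.

Apply block Gram–Schmidt in $L^2(w\,d\sigma)$ to the basis $s_{j,i}$, in increasing order of $j$. Then $\det M_{k,n}(w)=\prod_j\det S_j$, where $S_j$ is the $j$-th Schur complement. For $c\in\mathbb R^{a_j}$ we have $c^tS_jc=\int F^2w\,d\sigma$, where $F$ is $\sum_ic_is_{j,i}$ plus a combination of earlier blocks.

Put $q=\sum_ic_iq_{j,i}$. The polynomial $F(\omega,\cdot)$ has degree at most $j$, and its coefficient of $t^j$ is $(Z/h_j(\varphi_*))^{1/2}q(\omega)$. By (4) and the definition of $h_j$,
$$c^tS_jc=\frac1Z\iint F(\omega,t)^2\varphi_\omega(t)^p\,dt\,d\sigma(\omega)\ge\int q^2u_j\,d\sigma.$$
Thus $S_j\succeq M_{k-j,n-1}(u_j)$, which proves (ii). ∎

### 2.3. A planar inequality for quartics

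The next lemma is used only for Theorem 1.7. We write $|x\wedge y|$ for the area of the parallelogram spanned by $x$ and $y$.

**Lemma 2.3.** *Let $n\ge3$, and let $f$ be a positive binary quartic. Let $K(x,y)=K(y,x)$ be a form of bidegree $(2,2)$ with $K(x,x)=f(x)$. Then*
$$J:=\iint_{\mathbb S^1\times\mathbb S^1}\left(\frac{K(x,y)^2}{f(x)f(y)}-\frac2{n(n+1)}\right)\frac{|x\wedge y|^{n-2}}{(f(x)f(y))^{n/4}}\,d\sigma(x)\,d\sigma(y)\ge0.$$
*The inequality is strict unless $f$ is the square of a quadratic form.*

*Proof.* **Step 1: normal form.** The integrand has degree $-2$ in each variable. By (4), a linear change of coordinates therefore multiplies $J$ by a positive number. Diagonalizing the two quadratic factors of $f$ simultaneously and rescaling, we may assume that
$$f=(x_1^2-x_2^2)^2+\varepsilon^{-1}(2x_1x_2)^2,\qquad0<\varepsilon\le1.$$
A symmetric form of bidegree $(2,2)$ that vanishes on the diagonal is a multiple of $|x\wedge y|^2$. So, for some $\lambda\in\mathbb R$,
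$$K=(x_1^2-x_2^2)(y_1^2-y_2^2)+4\varepsilon^{-1}x_1x_2y_1y_2+\lambda|x\wedge y|^2.$$
For $\varepsilon=1$ the form $f$ is a square. By continuity, it suffices to prove $J>0$ for $\varepsilon<1$.

Put $\kappa=K/\sqrt{f(x)f(y)}$. Let $\mathbb E$ refer to the probability density proportional to $|x\wedge y|^{n-2}(f(x)f(y))^{-n/4}$. We must show that $\mathbb E\kappa^2>2/(n(n+1))$.

**Step 2: change of variables.** For $x=(\cos\frac\alpha2,\sin\frac\alpha2)$, define $\gamma$ and $\psi$ by
$$\gamma=f(x)^{-1/2}(\cos\alpha,\sin\alpha)=(\cos\psi,\sqrt\varepsilon\sin\psi).$$
Then $|\gamma|^2d\alpha=\sqrt\varepsilon\,d\psi$. Define $\gamma'$ and $\psi'$ from $y$ in the same way, and set
$$z=\sin^2\frac{\psi-\psi'}2,\qquad u=\gamma\cdot\gamma',\qquad\eta=\frac{|x\wedge y|^2}{\sqrt{f(x)f(y)}}=\frac{|\gamma||\gamma'|-u}2.$$
Then $\kappa=1-2z+\lambda\eta$, and our measure is proportional to $\eta^{n/2-1}d\psi\,d\psi'/(|\gamma||\gamma'|)$.

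From $|\gamma|^2|\gamma'|^2-u^2=4\varepsilon z(1-z)$ we obtain
$$u=\frac{\varepsilon z(1-z)}\eta-\eta,\qquad|\gamma||\gamma'|=-\eta\,\frac{\partial u}{\partial\eta}.$$
We also have $u=\frac{1+\varepsilon}2(1-2z)+\frac{1-\varepsilon}2\cos(\psi+\psi')$. So, under $d\psi\,d\psi'$, the pair $(z,u)$ has density proportional to $[z(1-z)(u_+-u)(u-u_-)]^{-1/2}$, where $u_+=1-z-\varepsilon z$ and $u_-=\varepsilon(1-z)-z$. Moreover,
$$\eta(u_+-u)=(\eta-\varepsilon z)(\eta+1-z),\qquad\eta(u-u_-)=(z-\eta)(\eta+\varepsilon(1-z)).$$
It follows that, under $\mathbb E$, the pair $(z,\eta)$ has density proportional to
$$\frac{\eta^{n/2-1}}{\sqrt{z(1-z)(\eta-\varepsilon z)(z-\eta)(\eta+1-z)(\eta+\varepsilon(1-z))}} \tag{12}$$
on the region $0<\varepsilon z<\eta<z<1$. Define
$$\theta_1=\frac\eta{\eta+1-z},\qquad\theta_2=\frac\eta{\eta+\varepsilon(1-z)}.$$

**Step 3: conditioning on $\tau=\eta/(1-z)$.** Given $\tau$, the numbers $\theta_1<\theta_2$ are fixed. By (12), the conditional density of $z$ on $(\theta_1,\theta_2)$ is proportional to
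$$z^{-1/2}(1-z)^{(n-3)/2}\cdot[(z-\theta_1)(\theta_2-z)]^{-1/2}.$$
The first factor is decreasing because $n\ge3$, and the second is symmetric about the midpoint. Hence $\mathbb E[z\mid\tau]\le(\theta_1+\theta_2)/2$. Consequently,
$$\mathbb E\sum_i(\theta_i-z)\ge0,\qquad\mathbb E\sum_i\theta_i(\theta_i-z)\ge\tfrac12\mathbb E(\theta_2-\theta_1)^2>0. \tag{13}$$

**Step 4: conditioning on $r=\eta/z$.** This is an argument of Cramér–Rao type. Given $r$, we have $\kappa=1+(\lambda r-2)z$, and the density of $z$ on $(0,1)$ is proportional to
$$\pi(z)=z^{(n-3)/2}\big[(1-z)(rz+1-z)(rz+\varepsilon(1-z))\big]^{-1/2}.$$
Put $\xi=\frac12(n+1-nz-\theta_1-\theta_2)$. Differentiating in $z$ at fixed $r$ gives
$$z(1-z)\theta_i'=\theta_i(1-\theta_i),\qquad\big(z(1-z)\pi\big)'=(\xi-1+z)\pi.$$
Integration by parts then shows that, for $\chi$ smooth in $z\in[0,1]$,
$$\mathbb E[\xi\chi\mid r]=\mathbb E[(1-z)(\chi-z\chi')\mid r].$$
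We take $\chi=1,\kappa,\xi$ in turn and average over $r$:
$$\begin{aligned}
n\,\mathbb E(1-z)&=1+\mathbb E\sum_i(\theta_i-z),\\
\mathbb E[\xi\kappa]&=\mathbb E(1-z),\\
2\,\mathbb E\xi^2&=(n+1)\,\mathbb E(1-z)-\mathbb E\sum_i\theta_i(\theta_i-z).
\end{aligned}$$
By (13), $\mathbb E(1-z)\ge1/n$ and $\mathbb E\xi^2<\frac{n+1}2\mathbb E(1-z)$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\kappa^2\ge\frac{(\mathbb E[\xi\kappa])^2}{\mathbb E\xi^2}>\frac2{n+1}\,\mathbb E(1-z)\ge\frac2{n(n+1)}.\qquad∎$$

## 3. Proof of main results

**Proof of Theorem 1.3.** We prove (3) for all degrees at once, by induction on $n$. It is an identity in degree zero. It is also an identity for $n=1$, since even functions on $\mathbb S^0$ are constant.

Let $n\ge2$ and $k\ge1$, and normalize $w$ so that $\int w^{1/p}d\sigma=1$. We use the notation of Lemma 2.2. By (4), the function $\nu(\omega)=Z^{-1}\int\varphi_\omega\,dt$ is a positive continuous probability density on $\mathbb S^{n-2}$. The induction hypothesis and Jensen's inequality for $\nu\,d\sigma$ give
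$$\log\det M_{k-j,n-1}(u_j)\ge a_jp_j\log\int u_j^{1/p_j}d\sigma\ge\int\big(a_j\log u_j-a_jp_j\log\nu\big)\,\nu\,d\sigma.$$
Summing over $j$, and using Lemma 2.2(ii) and (11), we get
$$\log\det M_{k,n}(w)\ge\int\Big(\sum_ja_j\log u_j-Np\log\nu\Big)\nu\,d\sigma. \tag{14}$$
By Lemmas 2.1 and 2.2(i), the integrand is nonnegative at every $\omega$. This proves (3).

Suppose that equality holds. The integrand in (14) is continuous, so it vanishes everywhere. Put $Q=w^{-2/(n+d)}$, which is even and homogeneous of degree two. By Lemma 2.1, $Q(\omega,t)=\varphi_\omega(t)^{-2/n}$ is a quadratic polynomial in $t$ for every $\omega$. Thus $Q$ is a quadratic form on every plane containing the last coordinate axis. Both sides of (3) are rotation invariant, so the same is true on every plane through the origin. Hence $Q$ is a quadratic form.

Conversely, for $w=|Ax|^{-(n+d)}$, formula (4) gives
$$M(w)=|\det A|^{-1}G_A^{-1},\qquad\int w^{1/p}d\sigma=|\det A|^{-1}. \tag{15}$$
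Both sides of (3) then equal $|\det A|^{-p}$. ∎

**Proof of Theorem 1.1.** Put
$$w=f_G^{-1-n/d},\qquad V=\int f_G^{-n/d}d\sigma=\frac{v(f_G)}{\mathrm{vol}(\mathrm B_n)}. \tag{16}$$
Then $\int w^{1/p}d\sigma=V$ and $\operatorname{tr}(GM(w))=NV$. We apply the arithmetic–geometric mean inequality to the eigenvalues of $G^{1/2}M(w)G^{1/2}$, and then Theorem 1.3:
$$V\ge(\det G)^{1/N}(\det M(w))^{1/N}\ge(\det G)^{1/N}V^{1+d/n}. \tag{17}$$
This is (2). Equality holds at $G=\mathrm{id}$, and by invariance at every $G_A$.

Conversely, suppose that equality holds. Theorem 1.3 gives $f_G=|Ax|^d$ for some $A$. By invariance we may assume that $f_G=|x|^d$, so that $M(w)=\mathrm{id}$ and $V=1$. Equality in the first step of (17) then forces $G=\mathrm{id}$. ∎

**Proof of Corollaries 1.5 and 1.6.** Let $M$ be the moment matrix in question. It is positive definite, because the zero set of a nonzero form is null. Put $\Lambda=(\det M)^{1/N}$, $G=\Lambda M^{-1}$ and $f=f_G$. Then $\det G=1$, so $v(f)\le\mathrm{vol}(\mathrm B_n)$. Also $\operatorname{tr}(GM)/N=\Lambda$.

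For Corollary 1.5, choose $\ell$ such that $\{f\le\ell\}$ has the same volume as $\Omega$. Up to null sets, $\{f\le\ell\}$ is the unique set that minimizes the integral of $f-\ell$. Therefore
$$\Lambda=\int_\Omega f\,dx\ge\int_{\{f\le\ell\}}f\,dx=\frac n{n+d}\,\frac{\mathrm{vol}(\Omega)^{1+d/n}}{v(f)^{d/n}}.$$

For Corollary 1.6, put $c=n/(d\Lambda)$. Nonnegativity of relative entropy gives
$$\mathrm{Ent}(X)\le c\,\mathbb Ef(X)+\log\int e^{-cf}dx=\frac nd+\log\big(\Gamma(1+n/d)\,c^{-n/d}v(f)\big),$$
with equality only if $\varrho$ is proportional to $e^{-cf}$.

Both inequalities now follow from $v(f)\le\mathrm{vol}(\mathrm B_n)$. By Theorem 1.1, equality forces $f=|Ax|^d$, so the stated equality conditions are necessary. For sufficiency, linear invariance reduces the claims to $\Omega=\mathrm B_n$ and $\varrho\propto e^{-|x|^d}$. There $G=\mathrm{id}$ and every step is an equality. ∎

**Proof of Theorem 1.7.** Let $f=f_G$, and let $w$ and $V$ be as in (16). In polar coordinates, $\int s\,s^te^{-f}dx$ is a multiple of $M(w)$. Taking traces, we see that $G$ is Gaussian-like if and only if
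$$G\,M(w)=V\,\mathrm{id}. \tag{18}$$
When $f=|Ax|^d$, formula (15) shows that (18) is equivalent to $G=G_A$. So it remains to show that (18) forces $f$ to be a power of a quadratic form.

*The case $n=2$.* Here all $a_j$ equal $1$. Put $g(t)=f(1,t)$ and $\varphi_0=g^{-2/d}$, so that $\varphi_0^p=w(1,\cdot)$. The form $s^tM(w)^{-1}s$ is the sum of the squares of any $L^2(w\,d\sigma)$-orthonormal basis of $\mathcal F_{k,2}$. By (4), its value at $(1,t)$ is proportional to $\sum_jP_j^{\varphi_0}(t)^2/h_j(\varphi_0)$. By (18), it is also proportional to $g(t)$.

Thus both $\varphi_0$ and $\varphi_*$ satisfy (7). We may therefore apply (8) to this pair in both orders, and so it is an equality. By Lemma 2.1, $g$ is the $k$-th power of a quadratic polynomial.

*The case $d=4$, $n\ge3$.* Here $N=n(n+1)/2$. Put $K(x,y)=s(x)^tG\,s(y)/N$, so that $K(x,x)=f(x)$. By (18),
$$\iint K(x,y)^2w(x)w(y)\,d\sigma\,d\sigma=\frac{\operatorname{tr}\big((GM(w))^2\big)}{N^2}=\frac{V^2}N.$$
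Equivalently,
$$\iint_{\mathbb S^{n-1}\times\mathbb S^{n-1}}\left(\frac{K(x,y)^2}{f(x)f(y)}-\frac1N\right)(f(x)f(y))^{-n/4}\,d\sigma\,d\sigma=0. \tag{19}$$

Two independent uniform points of $\mathbb S^{n-1}$ span a uniformly distributed plane $E$. Given $E$, their joint density on its unit circle is proportional to $|x\wedge y|^{n-2}$. Let $J(E)$ be the integral of Lemma 2.3 for the restrictions of $f$ and $K$ to $E$. Then (19) says that $J(E)$ has mean zero.

Since $J(E)$ is continuous and nonnegative, it vanishes for every $E$. By Lemma 2.3, $\sqrt f$ is a quadratic form on every plane through the origin, and hence on $\mathbb R^n$. ∎

## 4. Conclusion

The determinant formula for the volume of an ellipsoid extends to every even degree as a sharp inequality, and so do its consequences for moments and entropy. For binary forms and for quartics, the ellipsoidal matrices are also the only critical points of the associated functional. For $n\ge3$ and $d\ge6$, we do not know whether another Gaussian-like matrix exists. If one does, it satisfies (2) strictly.

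## References

[1] A. A. Ahmadi, G. Hall, A. Makadia, V. Sindhwani, *Geometry of 3D environments and sum of squares polynomials*, arXiv:1611.07369.

[2] R. J. Berman, *Sharp inequalities for determinants of Toeplitz operators and $\bar\partial$-Laplacians on line bundles*, arXiv:0905.4263.

[3] R. J. Berman, S. Boucksom, V. Guedj, A. Zeriahi, *A variational approach to complex Monge–Ampère equations*, Publ. Math. IHÉS 117 (2013).

[4] B. Berndtsson, *Curvature of vector bundles associated to holomorphic fibrations*, Ann. of Math. 169 (2009).

[5] V. Calvez, J. A. Carrillo, *Refined asymptotics for the subcritical Keller–Segel system and related functional inequalities*, Proc. Amer. Math. Soc. 140 (2012).

[6] P. Deift, *Orthogonal Polynomials and Random Matrices: A Riemann–Hilbert Approach*, Courant Lecture Notes 3, 1999.

[7] C. F. Dunkl, Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, 2014.

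[8] P. Jordan, J. von Neumann, *On inner products in linear, metric spaces*, Ann. of Math. 36 (1935).

[9] K. Kozhasov, J. B. Lasserre, *Nonnegative forms with sublevel sets of minimal volume*, arXiv:1909.10935.

[10] K. Kozhasov, J. B. Lasserre, *Non-negative forms, volumes of sublevel sets, complete monotonicity and moment matrices*, arXiv:2206.05170.

[11] J. B. Lasserre, *Level sets and non Gaussian integrals of positively homogeneous functions*, arXiv:1110.6632.

[12] J. B. Lasserre, *A generalization of Löwner–John's ellipsoid theorem*, Math. Program. 152 (2015), 559–591.

[13] J. B. Lasserre, *Gaussian-like fixed point and variational properties of integral discriminants*, arXiv:2602.16278.

[14] A. Magnani, S. Lall, S. Boyd, *Tractable fitting with convex polynomials via sum-of-squares*, Proc. 44th IEEE Conference on Decision and Control, 2005.

[15] V. D. Milman, A. Pajor, *Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space*, Lecture Notes in Math. 1376, Springer, 1989.
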